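# Proving the Stability of Dirac-GANs under Brownian Motion Control with One Supermartingale

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient training of a Dirac-GAN can circle its equilibrium forever. The main theorem of Luo, Zhu, Chen and Zhu (2023) says that their Brownian Motion Controller (BMC) makes training converge exponentially fast from every initialization. Their proof first excludes explosion and then obtains the rate by a separate argument. In this paper, we remove the second argument. One maximal inequality for one nonnegative supermartingale gives global existence, the rate, and a high-probability bound valid at all times. We also show that the explicit constant in the published theorem is wrong for some admissible losses, and we correct it without adding hypotheses. A variant of our proof gives a sharper rate, which implies the theorem exactly as published for the usual GAN losses and any nonnegative data point.

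## 1. Introduction

**Table 1.** Ingredients used to prove global existence and exponential stability.

| | Luo et al. (2023) | This paper (Appendix A) |
|---|:-:|:-:|
| Itô's formula for $\lvert x\rvert^p$, with a stopping argument | ✓ | ✓ |
| The solution never reaches the origin | ✓ | |
| Itô's formula for $\log\lvert x\rvert$ | ✓ | |
| Exponential martingale inequality | ✓ | |
| Borel–Cantelli lemma | ✓ | |
| Strong law of large numbers | ✓ | |

Generative adversarial networks (GANs) (Goodfellow et al., 2014) learn a distribution through a game between a generator and a discriminator. The gradient dynamics of this game need not converge, even for the Dirac-GAN (Mescheder et al., 2018), in which each player has a single parameter.

Luo et al. (2023) stabilize these dynamics with two multiplicative noises, one linear and one superlinear. Their Theorem 5.2 gives a unique global solution. Their main result, Theorem 5.3, gives almost sure exponential convergence at rate $\varrho_1^2/2-\varphi$. Here $\varrho_1$ is the intensity of the linear noise, and $\varphi$ is computed from a polynomial bound on the drift.

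In this work, we derive both theorems from one observation. For $0<p<1$ and an explicit constant $\lambda_p$, the process $e^{-p\lambda_pt}|X(t)|^p$ is nonnegative and has nonpositive drift. It is therefore almost surely bounded, which means that $|X(t)|$ stays below a random multiple of $e^{\lambda_pt}$. This rules out explosion, and letting $p\downarrow0$ gives the rate. Tab. 1 lists the steps that disappear.

The published statement needs one correction. Its proof starts from a drift bound whose coefficients do not follow from the assumptions, and with those coefficients the theorem is false in general (Sec. 7.2). We prove it for *every* valid choice of coefficients, including the published choice whenever that is valid, and we supply a choice that is always valid. This proof is complete in Appendix A.

Secs. 6 and 7 are not needed for the short proof. They examine the published constant itself and show that the rate can be taken independent of the superlinear noise.

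## 2. Related Work

We review the earlier proofs and the origins of the tools we use.

**Control of GAN Training.** Xu et al. (2020) stabilize GANs locally by feedback control. The theorems studied here are due to Luo et al. (2023), and we know of no later proof of them. The follow-up by Luo et al. (2026) concerns local stability under a different, deterministic controller.

**Stabilization by Noise.** The closest earlier work is Wu and Hu (2009), on which BMC is based. They show that the superlinear noise suppresses explosion, and then that the linear noise gives exponential stability. Obtaining the rate from $\log|X(t)|$ and the exponential martingale inequality is the standard method in this area (Mao, 1994; 2007). Appleby et al. (2008) treat a broad class of nonlinear noises with power-type Lyapunov functions. Maurelli (2020) reviews the literature on non-explosion.

**Supermartingale Methods.** Our tools are classical. Turning a Lyapunov inequality into an exponentially weighted supermartingale goes back to Kushner (1967) and Khasminskii (2012), and Lemma 4.1 is a version of their argument. The link between small moments and almost sure stability is also well known (Khasminskii, 2012; Higham et al., 2007). The weight in Appendix B is modeled on the scale density in the explosion tests of Feller and Khasminskii. Our contribution is to obtain the full BMC rate from the non-explosion step alone, and to correct and sharpen that rate.

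## 3. Formulating Dirac-GANs' Training as a Dynamical System

We use the model of Luo et al. (2023). The data distribution is a point mass at $c\in\mathbb R$, the generator is a point mass at $\theta+c$, and the discriminator is $y\mapsto\psi y$. The discriminator maximizes $h_1(\psi c)+h_2(\psi(\theta+c))$, and the generator maximizes $h_3(\psi(\theta+c))$. With $x=(\psi,\theta)^\top$, the gradient flow is $\dot x=f(x)$, where

$$
f(x)=\begin{pmatrix}c\,h_1'(\psi c)+(\theta+c)\,h_2'(\psi(\theta+c))\\ \psi\,h_3'(\psi(\theta+c))\end{pmatrix}.\tag{1}
$$

The model has two standing conditions. Near zero, $h_1$ and $h_3$ increase and $h_2$ decreases. Also, the origin is an equilibrium, so $f(0)=0$. Writing $a_i=h_i'(0)$, these conditions give

$$
a_2\le0\le a_3,\qquad c\,(a_1+a_2)=0.
$$

## 4. Brownian Motion Controller

### 4.1 Preliminary

Besides Itô's formula, the stability proofs use two textbook facts (see Mao, 2007; Revuz and Yor, 1999).

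1. **Local solutions.** An Itô equation with locally Lipschitz coefficients has a unique strong solution up to an explosion time $\zeta$. On $\{\zeta<\infty\}$ the solution is unbounded on $[0,\zeta)$. If the coefficients vanish at $0$, then by uniqueness a solution that reaches $0$ stays there.
2. **Maximal inequality.** A nonnegative continuous supermartingale $Z$ satisfies $\mathbb P(\sup_{t\ge0}Z(t)>M)\le\mathbb EZ(0)/M$ for every $M>0$.

As in the theorem of Luo et al. (2023), *almost sure exponential stability* means that $\limsup_{t\to\infty}t^{-1}\log|X(t)|<0$ a.s. for every initial value. We set $\log0=-\infty$.

### 4.2 The Controlled System

Let $B_1,B_2$ be independent scalar Brownian motions. The Dirac-GAN with BMC is the Itô equation

$$
\mathrm dX=f(X)\,\mathrm dt+\varrho_1X\,\mathrm dB_1+\varrho_2|X|^\beta X\,\mathrm dB_2,\qquad X(0)=\xi\in\mathbb R^2.\tag{2}
$$

Put $S(r)=\varrho_1^2+\varrho_2^2r^{2\beta}$. The infinitesimal generator of (2) is

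$$
LV(x)=f(x)^\top\nabla V(x)+\tfrac12S(|x|)\,x^\top\nabla^2V(x)\,x .
$$

The next lemma is the only probabilistic step in our stability proofs.

**Lemma 4.1.** (Proof in Appendix A) *Let $f$ be locally Lipschitz with $f(0)=0$, and let $\beta>1$. Let $V:\mathbb R^2\to[0,\infty)$ be continuous, and $C^2$ away from $0$, with $V(0)=0$ and $V(x)\to\infty$ as $|x|\to\infty$. Suppose that $LV\le kV$ away from $0$ for a bounded continuous function $k$ on $\mathbb R^2$. Then $\zeta=\infty$ a.s., and*

$$
V(X(t))\le C\exp\Big(\int_0^tk(X(s))\,\mathrm ds\Big)\qquad\text{for all }t\ge0,
$$

*where the random variable $C$ satisfies $\mathbb P(C>M)\le V(\xi)/M$ for every $M>0$.*

## 5. Stability Analysis for Dirac-GANs

In this section, we state the two theorems, numbered as in Luo et al. (2023).

### 5.1 A Bound on the Drift

We keep their smoothness assumption.

**Assumption 5.1.** For $i=1,2,3$ there is $\alpha_i>0$ such that $|h_i'(s)-h_i'(s')|\le\alpha_i|s-s'|$ for all $s,s'\in\mathbb R$.

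Call a pair $(K,A)$ *valid* if

$$
x^\top f(x)\le K|x|^2+A|x|^4\qquad\text{for all }x\in\mathbb R^2.\tag{3}
$$

Appendix A checks that the following pair is always valid under Assumption 5.1:

$$
K=\tfrac12|a_2+a_3|+\big(\alpha_1+2\alpha_2+\tfrac12\alpha_3\big)c^2,\qquad A=\tfrac12\alpha_2+\tfrac38\alpha_3.\tag{4}
$$

For a valid pair and $0\le p<1$, define

$$
\varphi=\max_{r\ge0}\Big\{K+Ar^2-\frac{\varrho_2^2}{2}r^{2\beta}\Big\},\qquad
\lambda_p=\max_{r\ge0}\Big\{K+Ar^2-\frac{1-p}{2}S(r)\Big\}.\tag{5}
$$

These numbers are finite when $\varrho_2\ne0$ and $\beta>1$, and $\lambda_0=\varphi-\varrho_1^2/2$.

### 5.2 Global Existence and Exponential Stability

**Theorem 5.2.** (Proof in Appendix A) *Suppose that Assumption 5.1 holds, $\varrho_2\neq0$ and $\beta>1$. For every $\xi\in\mathbb R^2$, system (2) has a unique solution on $[0,\infty)$ a.s. Moreover, for every valid pair and all $p,\delta\in(0,1)$,*

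$$
\mathbb P\Big(|X(t)|\le\delta^{-1/p}\,|\xi|\,e^{\lambda_pt}\ \text{ for all }t\ge0\Big)\ge1-\delta.\tag{6}
$$

**Theorem 5.3.** (Proof in Appendix A) *Under the same hypotheses, for every valid pair and every $\xi\in\mathbb R^2$,*

$$
\limsup_{t\to\infty}\frac{\log|X(t)|}{t}\le-\Big(\frac{\varrho_1^2}{2}-\varphi\Big)\qquad a.s.\tag{7}
$$

*In particular, (2) is almost surely exponentially stable if $\varrho_1^2/2>\varphi$.*

The published theorem uses the pair

$$
K_0=\big(1+\tfrac12\alpha_1^2\big)c^2+2c+\tfrac12,\qquad A_0=\alpha_2^2+\tfrac12\alpha_3^2.
$$

Let $\varphi_0$ be the value of $\varphi$ given by this pair in (5). The published claim is that $\varrho_1^2/2>\varphi_0$ implies (7) with $\varphi=\varphi_0$, up to an arbitrarily small $\epsilon$. Its proof begins by asserting that $(K_0,A_0)$ is valid. Whenever that assertion is true, Theorem 5.3 contains the published claim. When it is false, Theorem 5.3 still applies with the pair (4).

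## 6. A Sharper Rate and the Published Constant

In this section, we apply Lemma 4.1 to a slightly more concave function than $|x|^p$. The extra concavity cancels the quartic term in (3), so that only the drift near the equilibrium matters. Define

$$
\gamma=\inf\ \limsup_{x\to0}\frac{\langle x,f(x)\rangle}{\|x\|^2},
$$

where the infimum runs over all inner products $\langle\cdot,\cdot\rangle$ on $\mathbb R^2$, and $\|\cdot\|$ is the associated norm. Every valid pair satisfies $\gamma\le K\le\varphi$.

**Theorem 6.1.** (Proof in Appendix B) *Suppose that Assumption 5.1 holds, $\varrho_1\varrho_2\ne0$ and $\beta>1$. If $\varrho_1^2/2>\gamma$, then for every $\xi\in\mathbb R^2$,*

$$
\limsup_{t\to\infty}\frac{\log|X(t)|}{t}\le-\Big(\frac{\varrho_1^2}{2}-\gamma\Big)\qquad a.s.
$$

*Furthermore, $\gamma\le(\alpha_1+\alpha_2)c^2$, and $\gamma\le0$ if $h_1+h_2$ is concave near zero.*

This recovers the published claim in many cases without checking whether $(K_0,A_0)$ is valid.

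**Corollary 6.2.** *Theorem 5.3 of Luo et al. (2023) holds under its original hypotheses once $\varphi_0$ is replaced by $\max\{\varphi_0,(\alpha_1+\alpha_2)c^2\}$. It holds exactly as published if $c\ge0$ and at least one of the following is true:*

1. *$h_1+h_2$ is concave near zero;*
2. *$\alpha_2\le1/2$;*
3. *$c=0$.*

Indeed, Theorem 6.1 gives the claim with any constant that is at least $\max\{\gamma,0\}$. This proves the first assertion. For $c\ge0$, we have $\varphi_0\ge K_0\ge(1+\alpha_1^2/2)c^2\ge0$. In cases 1 and 3, $\gamma\le0$. In case 2, $\gamma\le(\alpha_1+1/2)c^2\le(1+\alpha_1^2/2)c^2$.

Case 1 includes the minimax, non-saturating and Wasserstein losses. For these losses and any $c$, Theorem 6.1 shows that all nonzero intensities $\varrho_1,\varrho_2$ stabilize (2).

## 7. Evaluation

We test the constants on two examples, using an exact formula for the exponent.

**Proposition 7.1.** (Proof in Appendix C) *Under the hypotheses of Theorem 5.2, let $\xi\ne0$. Suppose that $\langle x,f(x)\rangle/\|x\|^2\to\kappa$ as $x\to0$ for some inner product. Then, almost surely on the event $\{X(t)\to0\}$,*

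$$
\lim_{t\to\infty}\frac{\log|X(t)|}{t}=\kappa-\frac{\varrho_1^2}{2}.
$$

### 7.1 The Rate Is Attained by Dirac-WGAN

Take $h_1(s)=h_3(s)=s$ and $h_2(s)=-s$. Then $f(x)=(-\theta,\psi)^\top$ and $x^\top f(x)=0$. Hence $(0,0)$ is valid and $\varphi=0$. For $\varrho_1\ne0$ and $\xi\neq0$, Theorem 5.3 gives $X(t)\to0$, and Proposition 7.1 shows that the exponent is exactly $-\varrho_1^2/2$. Thus (7) holds with equality.

### 7.2 The Published Constant Fails in General

Take

$$
c=1,\qquad h_1(s)=h_3(s)=10s,\qquad h_2(s)=-10(s+\cos s).
$$

The functions $h_1,h_3$ are increasing and $h_2$ is decreasing. Assumption 5.1 holds with $(\alpha_1,\alpha_2,\alpha_3)=(1,10,1)$. The drift is

$$
f(x)=10\begin{pmatrix}-\theta+(\theta+1)\sin(\psi(\theta+1))\\ \psi\end{pmatrix}
=10\begin{pmatrix}\psi-\theta\\ \psi\end{pmatrix}+O(|x|^2),
$$

and the origin is its only zero.

Choose $\beta=2$, $\varrho_1=3$ and $\varrho_2=201$. Then $K_0=4$, $A_0=201/2$, and

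$$
\varphi_0=K_0+\frac{A_0^2}{2\varrho_2^2}=\frac{33}{8}<\frac92=\frac{\varrho_1^2}{2}.
$$

The published theorem therefore predicts exponential convergence.

However, for the norm $\|x\|^2=\psi^2-\psi\theta+\theta^2$,

$$
\langle x,f(x)\rangle=5\big[(2\psi-\theta)(\psi-\theta)+(2\theta-\psi)\psi\big]+O(|x|^3)=5\|x\|^2+O(|x|^3).
$$

By Proposition 7.1, almost every path tending to $0$ has exponent $5-9/2>0$. No path can do both, so $\mathbb P(X(t)\to0)=0$ for every $\xi\ne0$. A correction to $\varphi_0$ is therefore unavoidable.

## 8. Conclusion and Discussion

We have shown that the Lyapunov function used to exclude explosion under BMC also gives the convergence rate, once it carries the right exponential factor. The resulting proof applies Itô's formula once and the maximal inequality once. The stabilization result of Luo et al. (2023) holds under their hypotheses after its constant is corrected, and for the usual losses it holds with arbitrarily weak noise.

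**Possible Future Directions.** Our results concern the continuous-time system. It would be useful to know which time discretizations preserve the supermartingale, and with it a bound such as (6).

## Appendix A: Proofs of Lemma 4.1 and Theorems 5.2 and 5.3

If $\xi=0$, then $X\equiv0$ and all three statements are trivial. We assume $\xi\ne0$.

**Proof of Lemma 4.1.** For $t<\zeta$, set

$$
Z(t)=V(X(t))\exp\Big(-\int_0^tk(X(s))\,\mathrm ds\Big),\qquad C=\sup_{t<\zeta}Z(t).
$$

Let $\tau_n$ be the first time at which $|X|\notin(1/n,n)$. Up to $\tau_n$, Itô's formula shows that $Z$ has drift $e^{-\int k}(LV-kV)\le0$, and its stochastic integrands are bounded on bounded time intervals. So $Z(t\wedge\tau_n)$ is a nonnegative supermartingale, and

$$
\mathbb P\Big(\sup_{t\ge0}Z(t\wedge\tau_n)>M\Big)\le V(\xi)/M .
$$

The times $\tau_n$ increase to the earlier of $\zeta$ and the first zero of $X$, and $Z$ vanishes from that zero onward. The suprema therefore increase to $C$, which gives $\mathbb P(C>M)\le V(\xi)/M$. In particular, $C<\infty$ a.s. Since $k$ is bounded, $V(X)$, and hence $X$, is bounded on $[0,\zeta\wedge T)$ for every finite $T$. Thus $\zeta=\infty$ a.s. ∎

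**Validity of the pair (4).** Write $h_i'(s)=a_i+e_i(s)$, so that $|e_i(s)|\le\alpha_i|s|$. Put $u=\psi\theta$ and $z=\psi c$. Since $c(a_1+a_2)=0$,

$$
\begin{aligned}
x^\top f(x)&=(a_2+a_3)u+z\,e_1(z)+(u+z)\,e_2(u+z)+u\,e_3(u+z)\\
&\le|a_2+a_3|\,|u|+\alpha_1z^2+2\alpha_2(u^2+z^2)+\tfrac12\alpha_3(3u^2+z^2).
\end{aligned}
$$

The bounds $|u|\le|x|^2/2$ and $z^2\le c^2|x|^2$ give (3) with the pair (4). ∎

**Proof of Theorem 5.2.** By Assumption 5.1, $f$ is locally Lipschitz. Fix a valid pair and $p\in(0,1)$, and let $V(x)=|x|^p$. For $x\ne0$, (3) and (5) give

$$
LV(x)=p|x|^p\Big(\frac{x^\top f(x)}{|x|^2}-\frac{1-p}{2}S(|x|)\Big)\le p\lambda_pV(x).
$$

Lemma 4.1 with $k\equiv p\lambda_p$ shows that the unique local solution is global. Taking $M=|\xi|^p/\delta$ gives (6). ∎

**Proof of Theorem 5.3.** Letting $\delta\downarrow0$ in (6) gives $\limsup_{t\to\infty}t^{-1}\log|X(t)|\le\lambda_p$ a.s. As a maximum of affine functions of $p$, the quantity $\lambda_p$ is convex in $p$. Hence

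$$
\lambda_p\le(1-2p)\lambda_0+2p\lambda_{1/2}\qquad(0<p\le1/2).
$$

Letting $p\downarrow0$ along a sequence gives the bound $\lambda_0=\varphi-\varrho_1^2/2$. ∎

## Appendix B: Proof of Theorem 6.1

Let $r=\|x\|$ be the norm of an inner product, and put $q(x)=\langle x,f(x)\rangle/r^2$. For $V(x)=v(r)$, differentiating $V(sx)=v(sr)$ twice at $s=1$ gives $x^\top\nabla^2V(x)\,x=r^2v''(r)$. Therefore, for $x\neq0$,

$$
LV(x)=q(x)\,rv'(r)+\tfrac12S(|x|)\,r^2v''(r).\tag{8}
$$

**The rate.** Fix $K\in(\gamma,\varrho_1^2/2)$. Choose an inner product for which $q\le K$ near $0$, scaled so that $\|x\|\le|x|$. The drift is continuous and is $O(|x|^3)$ at infinity. So there is $A\ge0$ such that $q(x)\le K+Ar^2$ for all $x\neq0$.

Take $p\in(0,1)$ small enough that $\mu=(1-p)\varrho_1^2/2-K$ is positive, and define

$$
w(r)=\exp\Big(-\int_0^r\frac{2As}{S(s)}\,\mathrm ds\Big),\qquad
v(r)=\exp\Big(p\int_1^r\frac{w(s)}{s}\,\mathrm ds\Big).
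$$

The first integral converges on $[0,\infty)$ because $\varrho_1\varrho_2\ne0$ and $\beta>1$. Hence $w(0)=1$ and $w_\infty\le w\le1$ for a constant $w_\infty>0$. It follows that $v$ increases from $v(0):=v(0+)=0$ to $\infty$, and that $v(r)\ge r^p$ for $r\le1$.

Differentiation gives

$$
rv'=pwv,\qquad r^2v''=-pwv\Big(1-pw+\frac{2Ar^2}{S(r)}\Big).
$$

Since $S(|x|)\ge S(r)\ge\varrho_1^2$, formula (8) yields

$$
LV\le pwV\Big(K+Ar^2-\frac{1-p}{2}\varrho_1^2-Ar^2\Big)=-p\mu\,wV .
$$

By Lemma 4.1, there is an a.s. finite $C$ such that

$$
v(\|X(t)\|)\le C\exp\Big(-p\mu\int_0^tw(\|X(s)\|)\,\mathrm ds\Big)\qquad\text{for all }t\ge0.\tag{9}
$$

Since $w\ge w_\infty$, this forces $X(t)\to0$. Consequently $t^{-1}\int_0^tw(\|X(s)\|)\,\mathrm ds\to1$, and the left side of (9) is eventually at least $\|X(t)\|^p$. Taking logarithms and using the equivalence of norms gives $\limsup_{t\to\infty}t^{-1}\log|X(t)|\le-\mu$ a.s. Now let $p\downarrow0$ and then $K\downarrow\gamma$ along sequences.

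**The bounds on $\gamma$.** With $e_i$ as in Appendix A, Assumption 5.1 and (1) give, as $x\to0$,

$$
f(x)=\begin{pmatrix}a_2\theta+c\,(e_1+e_2)(c\psi)\\ a_3\psi\end{pmatrix}+O(|x|^2).
$$

For the norm $\|x\|^2=\psi^2+b^2\theta^2$ with $b>0$, it follows that

$$
\langle x,f(x)\rangle=(a_2+b^2a_3)\,\psi\theta+c\psi\,(e_1+e_2)(c\psi)+O(|x|^3).
$$

The first term is at most $\tfrac12|a_2/b+ba_3|\,\|x\|^2$. Its coefficient has infimum $0$ over $b>0$, because $a_2\le0\le a_3$. The second term is at most $(\alpha_1+\alpha_2)c^2\|x\|^2$. If $h_1+h_2$ is concave near zero, then $e_1+e_2$ is nonincreasing there and vanishes at zero, so the second term is nonpositive for small $\psi$. Both bounds on $\gamma$ follow. ∎

## Appendix C: Proof of Proposition 7.1

By Theorem 5.2, the continuous local martingale

$$
N(t)=\varrho_1B_1(t)+\varrho_2\int_0^t|X(s)|^\beta\,\mathrm dB_2(s)
$$

is defined for all $t\ge0$. Before the first zero of $X$, Itô's formula and (8) give

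$$
\log\|X(t)\|=\log\|\xi\|+\int_0^t\Big(q(X(s))-\tfrac12S(|X(s)|)\Big)\mathrm ds+N(t).\tag{10}
$$

The function $q$ is bounded on bounded subsets of $\mathbb R^2\setminus\{0\}$. The right side of (10) therefore cannot tend to $-\infty$ in finite time. So $X$ has no zero, and (10) holds for all $t$.

On the event $\{X(t)\to0\}$, the integrand in (10) tends to $\kappa-\varrho_1^2/2$, and $\langle N\rangle(t)=\int_0^tS(|X(s)|)\,\mathrm ds=O(t)$. By the Dambis–Dubins–Schwarz theorem (Revuz and Yor, 1999, Ch. V), $N(t)=W(\langle N\rangle(t))$ for a Brownian motion $W$, possibly on an enlarged probability space. Since $W(s)/s\to0$ a.s., we have $N(t)/t\to0$ a.s. on this event. Dividing (10) by $t$ and using the equivalence of norms completes the proof. ∎
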